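\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dpc}{\mathrm{dpc}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\huge{A First-Hit Proof of Dirty Paper Coding for Quasi-Static Fading Broadcast Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Zhang,
Kotagiri, and Laneman, which describes an outage rate region achievable
by dirty paper coding (DPC) on the $K$-user scalar Gaussian broadcast
channel with quasi-static fading known only to the receivers. Each
message is assigned a list of uniformly random points. The encoder takes
the first point of its list that falls in one ball, and the decoder
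names the list that first enters another. The analysis needs only the
mean of a geometric random variable, the ratio of the two volumes, and
Chebyshev's inequality. No coding theorem is invoked, and no typical
set, mutual information, lattice, or Poisson process is used. The proof
covers all fading distributions, power allocations, and encoding orders.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

We study the $K$-user broadcast channel (BC) whose action on a block of
$n$ symbols is
\begin{equation}
\label{eqn:bc}
Y_k = \sqrt{A_k}\, X + Z_k, \quad k = 1, \ldots, K.
\end{equation}
The input $X \in \mathbb{C}^n$ must satisfy $\|X\|^2 \leq n\rho$, and
the noise is $Z_k \sim \CN(0, I)$. The gain $A_k \geq 0$ is random,
constant over the block, and independent of the messages and the noise.
Decoder $k$ observes $A_k$, while the encoder knows only its
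distribution. Logarithms are natural.

The messages are independent, and the $k$th is uniform over
$M_k = \lceil e^{nR_k} \rceil$ values. As in \cite{zhang09}, the vector
$(R_1, \ldots, R_K)$ is \emph{$\underline{\epsilon}$-outage achievable}
if some sequence of codes has
$\limsup_n \Pr[\text{decoder $k$ errs}] \leq \epsilon_k$ for every $k$.
A user with $\epsilon_k = 1$ imposes no requirement, so we take
$\epsilon_k < 1$. The quantile
\[
G_k(\epsilon) := \sup\{g \geq 0 : \Pr[A_k < g] \leq \epsilon\}
\]
is then finite at $\epsilon_k$, and
$\Pr[A_k < G_k(\epsilon_k)] \leq \epsilon_k$.\footnote{The lower
quantile is used in \cite{zhang07}, and the upper one in
\cite{zhang09}. We take the upper one, which gives rates at least as
large.}

Zhang, Kotagiri, and Laneman \cite[Proposition 1]{zhang07} showed that
Costa's dirty paper coding (DPC) \cite{costa83}, with a fraction
$\gamma_k$ of the power given to user $k$, achieves the region whose
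boundary is traced by the rates
\begin{equation}
\label{eqn:rates}
R_k^{\dpc} := \log\left(1 +
\frac{\gamma_k G_k(\epsilon_k)\rho}
{1 + G_k(\epsilon_k)\rho \sum_{j<k}\gamma_j}\right).
\end{equation}
Their argument starts from the coding theorem for channels with state
\cite{gelfand80, costa83}. It evaluates the resulting rate as a function
of the gain, minimizes the outage probability over the precoding
coefficient, and reaches $K$ users by a monotonicity argument.

Here we construct the codes directly. Section \ref{sec:single} describes
a dirty paper code for one user and bounds its error probability by a
single union bound. The signal sent by this code is exactly uniform on a
ball, whatever the interference. Consequently $K$ such codes can be
stacked, and their signals are exactly independent. Section
\ref{sec:bc} obtains (\ref{eqn:rates}) in this way. The whole proof
consists of identity (\ref{eqn:identity}), Lemmas \ref{lem:norm} and
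\ref{lem:hit}, and the proof of Proposition \ref{prop:main}; nothing in
it depends on the two discussions. We treat achievability only, and not
the converse conjectured in \cite{zhang07}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Single-User Case}
\label{sec:single}

\subsection{Some Preliminaries}

Given a rate $R > 0$ and powers $P, N > 0$, put
\begin{equation}
\label{eqn:alpha}
\alpha := 1 - e^{-R}, \qquad D := (1-\alpha)^2 P + \alpha^2 N.
\end{equation}
Since $(1-\alpha)P - D = \alpha[(1-\alpha)P - \alpha N]$, we have
\begin{equation}
\label{eqn:identity}
e^{-R}P - D = \alpha e^{-R}\left[P - (e^R - 1)N\right].
\end{equation}
Thus $D < e^{-R}P$ if and only if $R < \log(1 + P/N)$.

Write $B(c, r)$ for the closed ball in $\mathbb{C}^n$ with center $c$
and radius $r$. Its volume is proportional to $r^{2n}$. We shall use the
familiar fact that the powers of independent signals add.

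\begin{lem}
\label{lem:norm}
Let $W, X_1, \ldots, X_K$ be independent, with $W \sim \CN(0, \nu I)$
and $X_j$ uniform on $B(0, \sqrt{nP_j})$. For fixed real
$c_0, \ldots, c_K$ and fixed $L > c_0^2\nu + \sum_j c_j^2 P_j$,
\[
\Pr\Big[\big\|c_0 W + \textstyle\sum_j c_j X_j\big\|^2 > nL\Big] \to 0
\quad \text{as } n \to \infty.
\]
\end{lem}

{\it Proof:} Expand the square. For the diagonal terms,
$\|X_j\|^2/n \leq P_j$, and $\|W\|^2/n \to \nu$ in probability. By
symmetry, the coordinates of $X_j$ are uncorrelated, with mean zero and
variance at most $P_j$. Hence each cross term has second moment $O(n)$.
After division by $n$ it tends to zero in probability, by Chebyshev's
inequality. \done

\subsection{The First-Hit Code}

Consider the channel $Y = X + s + V$ in $\mathbb{C}^n$, where the
encoder knows the interference $s$, and $V$ is noise. Fix a coefficient
$\alpha$, two radii $r, d > 0$, and a large ball $\Omega$. Draw an array
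\[
U(m, t), \quad m = 1, \ldots, M, \quad t = 1, 2, \ldots,
\]
of independent points, each uniform on $\Omega$. Row $m$ is the bin of
message $m$.

\begin{itemize}
\item {\it Encoder:} To send $m$, find the first column $T$ with
$U(m, T) \in B(\alpha s, r)$, and transmit
\[
X = U(m, T) - \alpha s.
\]
\item {\it Decoder:} Find the first column with an entry in
$B(\alpha Y, d)$, and output the row of that entry. Take the smallest
row if there are several, and output $1$ if no such column exists.
\end{itemize}

\begin{lem}
\label{lem:hit}
Fix $m$, and fix $s$ with $B(\alpha s, r) \subseteq \Omega$.

(a) $T$ is almost surely finite, and $X$ is uniform on $B(0, r)$.

(b) If the pair consisting of $V$ and row $m$ is independent of the
other rows, then the error probability is at most
\begin{equation}
\label{eqn:oneshot}
\Pr\big[\|(1-\alpha)X - \alpha V\| > d\big] + M (d/r)^{2n}.
\end{equation}
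\end{lem}

{\it Proof:} Let $p = \vol B(0, r)/\vol \Omega$ and
$q = \vol B(0, d)/\vol \Omega$. The entries of row $m$ fall in
$B(\alpha s, r)$ independently with probability $p$, and an entry that
does so is uniform on that ball. This proves (a), and shows that
$\E[T] = 1/p$.

For (b), the interference cancels in the difference
\begin{equation}
\label{eqn:cancel}
U(m, T) - \alpha Y = (1-\alpha)X - \alpha V.
\end{equation}
If this vector has norm at most $d$, the decoder stops no later than
column $T$. It can then err only if another row has an entry in
$B(\alpha Y, d)$ among its first $T$. The other rows are independent of
$(T, Y)$, so given $(T, Y)$ such an entry exists with probability at
most $MTq$. The mean of this bound is $Mq/p = M(d/r)^{2n}$. \done

{\it Discussion:}

(1) This is Costa's scheme \cite{costa83}, with one bin per message and
selected codeword $U = X + \alpha s$. The changes are that the codewords
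are uniform, the bins are infinite, and each search stops at its first
success. Uniform codewords make the chance of a hit independent of $s$.
Infinite bins remove both the encoding failure and the choice of a bin
size.

(2) The closest earlier argument is the Poisson matching lemma of Li and
Anantharam \cite{li21}. There, too, encoder and decoder each select an
earliest point from one infinite random collection, and a single
estimate replaces the covering and packing lemmas. Applied to uniform
laws on two balls, their lemma gives a bound of the form
(\ref{eqn:oneshot}). Lemma \ref{lem:hit} is an elementary counterpart of
that special case: the equality $\E[T] = 1/p$ takes the place of the
Poisson process, its mapping theorem, and the likelihood ratios.
Matching bounds based on rejection sampling appear in \cite{phan25}.

(3) The other ingredients also have precedents. The cancellation
(\ref{eqn:cancel}) underlies the treatments of DPC in
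\cite{cohen02, erez05}, and in \cite{erez05} a dithered lattice makes
the input independent of the interference. Tse and Viswanath
\cite[Sec.~10.3]{tse05} explain Costa's rate informally by comparing
volumes of balls for a random constellation in a large domain. Liu and
Viswanath \cite{liu06} use an encoder that waits for the first suitable
member of a bin, with orthogonal signals in the wideband regime. The
choice $\alpha = 1 - e^{-R}$ comes from \cite{zhang07}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to Quasi-Static Fading BC}
\label{sec:bc}

\subsection{Background Overview}

In successive DPC, each user's signal is precoded against the signals
already formed \cite{caire03}. The proof in \cite{zhang07} applies
Costa's rate formula to each of these layers, modeling the encoded
signals as independent i.i.d.\ Gaussian sequences. The longer paper
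\cite{zhang09} repeats this proof and adds a second one by superposition
coding. The second proof sorts the users by $G_k(\epsilon_k)$ and
analyzes successive decoding by induction, so it establishes the region
but not its achievability by DPC.

Either proof can be shortened by the standard observation that a strong
Gaussian receiver can imitate a weak one by adding noise \cite{cover72}.
This removes the fading, and leaves all of the work to a quoted coding
theorem for the channel without fading. We use the same observation, and
then finish with Lemmas \ref{lem:norm} and \ref{lem:hit}. The users need
not be sorted, no decoder recovers another user's message, and the
independence of the layers follows from the construction.

\subsection{General $K$-User Case}

\begin{prop}
\label{prop:main}
For the channel (\ref{eqn:bc}), fix $\underline{\epsilon} \in [0, 1)^K$
and $\gamma_1, \ldots, \gamma_K \geq 0$ with sum one. Suppose that, for
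each $k$, either $R_k = 0$ or $0 < R_k < R_k^{\dpc}$. Then successive
DPC with coefficients $\alpha_k = 1 - e^{-R_k}$ yields deterministic
codes of rates $R_1, \ldots, R_K$ that satisfy $\|X\|^2 \leq n\rho$ for
all messages and, for every $k$,
\begin{equation}
\label{eqn:uniform}
\lim_{n \to \infty}\ \sup_{a \geq G_k(\epsilon_k)}
\Pr[\text{decoder $k$ errs} \mid A_k = a] = 0.
\end{equation}
In particular, $(R_1, \ldots, R_K)$ is $\underline{\epsilon}$-outage
achievable.
\end{prop}

As $\underline{\gamma}$ varies, these rate vectors approach every point
of the boundary (\ref{eqn:rates}), which is the assertion of
\cite[Proposition 1]{zhang07}. The gains need not be mutually
independent or have densities.

{\it Proof of Proposition \ref{prop:main}:} A user with $R_k = 0$ has
only one message and never errs. Delete these users, which can only
increase (\ref{eqn:rates}) for the others. Each remaining user has
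$\gamma_k > 0$ and $g_k := G_k(\epsilon_k) > 0$. Because the rate
inequalities are strict, we can choose $P_k > 0$ slightly below
$\gamma_k\rho$ so that
\[
R_k < \log\Big(1 + \frac{P_k}{N_k}\Big), \quad \text{where }
N_k := \frac{1}{g_k} + \sum_{j<k} P_j.
\]
By (\ref{eqn:identity}), there is a number $L_k$ with
\begin{equation}
\label{eqn:gap}
(1-\alpha_k)^2 P_k + \alpha_k^2 N_k < L_k < e^{-R_k} P_k.
\end{equation}

{\it (1) Fading:} When $A_k = a \geq g_k$, decoder $k$ divides $Y_k$ by
$\sqrt{a}$ and adds its own $\CN(0, (1/g_k - 1/a)I)$ noise. It obtains
\[
\tilde{Y}_k = X + W_k, \quad W_k \sim \CN(0, I/g_k).
\]
This channel does not depend on $a$. For (\ref{eqn:uniform}) it is
therefore enough to decode reliably from $\tilde{Y}_k$.

{\it (2) Encoding:} Give the users independent first-hit codes. The
$k$th has $M_k$ rows, coefficient $\alpha_k$, and radii
$r_k = \sqrt{nP_k}$ and $d_k = \sqrt{nL_k}$. All use
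$\Omega = B(0, \sum_j r_j)$. Fix the messages $m_1, \ldots, m_K$. For
$k = K, \ldots, 1$ in turn, encode $m_k$ into $X_k$ against the
interference $S_k = \sum_{i>k} X_i$, and let $X = \sum_k X_k$.

The triangle inequality gives $B(\alpha_k S_k, r_k) \subseteq \Omega$.
Conditioned on arrays $k+1, \ldots, K$, the signals
$X_{k+1}, \ldots, X_K$ are fixed, and $X_k$ is uniform on $B(0, r_k)$ by
Lemma \ref{lem:hit}(a). Hence $X_1, \ldots, X_K$ are independent and
uniform on their balls.

{\it (3) Decoding:} Decoder $k$ applies the first-hit rule to
\[
\tilde{Y}_k = X_k + S_k + V_k, \quad V_k := W_k + \sum_{j<k} X_j.
\]
No encoder reads the rows of array $k$ other than row $m_k$. Thus Lemma
\ref{lem:hit}(b) applies conditionally on arrays $k+1, \ldots, K$. After
averaging over those arrays, the error probability is at most
\[
\Pr\big[\|(1-\alpha_k)X_k - \alpha_k V_k\|^2 > nL_k\big]
+ 2\Big(\frac{e^{R_k}L_k}{P_k}\Big)^{n}.
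\]
The first term tends to zero by Lemma \ref{lem:norm} and the left
inequality in (\ref{eqn:gap}). The second tends to zero by the right
inequality.

{\it (4) Fixing the code:} Let the transmitter send $0$ whenever
$\|\sum_k X_k\|^2 > n\rho$. Since $\sum_k P_k < \rho$, Lemma
\ref{lem:norm} shows that this adds only $o(1)$ to each error
probability. The sum of the $K$ error probabilities, averaged over
messages and arrays, therefore tends to zero. Choose a realization of
the arrays that does no worse than this average, and in which the
finitely many encoder searches all terminate. The only randomization
left is the noise added in step (1). The maximum a posteriori decoder
based on $(Y_k, A_k)$ is deterministic and does at least as well for
every $a$. This proves (\ref{eqn:uniform}), and hence
\[
\Pr[\text{decoder $k$ errs}] \leq \Pr[A_k < g_k] + o(1)
\leq \epsilon_k + o(1),
\]
as required. \done

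{\it Discussion:}

(1) The same proof gives the quasi-static single-user result of
\cite[Sec.~III]{zhang07}. Let $Y = \sqrt{A}(X + S) + Z$, where the
encoder knows the independent interference $S \sim \CN(0, QI)$. Take
$K = 1$, condition on $S$, and enlarge the radius of $\Omega$ by
$\sqrt{n(Q+1)}$. The event $\|S\|^2 > n(Q+1)$ has vanishing probability;
on it, send $0$ and count an error. Every rate below $\log(1 + g\rho)$
is then decodable for all $A \geq g$, just as without interference.

(2) The layers in \cite{zhang07} are Gaussian, and ours can be made
exactly Gaussian as well. Before drawing the arrays, draw the radii
independently, giving $r_k^2/P_k$ the density $u^n e^{-u}/n!$ on
$u > 0$. Since $\vol B(0, r) = (\pi r^2)^n/n!$, the layer $X_k$ now has
density
\[
\int_{\|x\|^2/P_k}^{\infty} \frac{n!}{(\pi P_k u)^n}\,
\frac{u^n e^{-u}}{n!}\, du = \frac{e^{-\|x\|^2/P_k}}{(\pi P_k)^n}.
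\]
So the $X_k$ are independent $\CN(0, P_k I)$ vectors, and the selected
codewords $X_k + \alpha_k S_k$ have Costa's joint law with them. The
proof goes through with the weak law of large numbers in place of Lemma
\ref{lem:norm}. Indeed, $r_k^2/n \to P_k$ in probability, so the term
$M_k(d_k/r_k)^{2n}$, which may be capped at one, tends to zero in
probability.

(3) Identity (\ref{eqn:identity}) also replaces the single-letter
calculation in \cite{zhang07}. Let $X, S, V$ be independent circular
Gaussian scalars with variances $P, Q, N$, and put $Y = X + S + V$ and
$U = X + \alpha S$, with $\alpha$ and $D$ as in (\ref{eqn:alpha}).
Costa's rate is
\[
J = I(U; Y) - I(U; S) = h(X) - h(U|Y).
\]
From $h(U|Y, S) \leq h(U|Y) \leq h(U - \alpha Y)$ we get
\[
\log(P/D) \leq J \leq \log(1 + P/N),
\]
the lower bound being the argument of \cite{cohen02}. By
(\ref{eqn:identity}), $J > R$ holds exactly when $R < \log(1 + P/N)$.
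With $P = \gamma_k\rho$ and $N = 1/A_k + \rho\sum_{j<k}\gamma_j$, the
failure of this condition is the outage event of user $k$ found in
\cite{zhang07}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
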